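# Exact Unlearning for Mean-Field Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact unlearning asks for a trained model to be edited so that it has precisely the distribution of a model retrained without some of its data. We solve this problem for one-hidden-layer networks with bounded neurons in the mean-field, or feature-learning, regime. The target is the finite-width Gibbs posterior, which is the equilibrium law of noisy gradient descent with weight decay. At any fixed temperature, and for any smooth convex loss, dataset of size $n$ and width $N$, we delete an example exactly in expected time $O(N+n)$. One pass through the data costs order $nN$. The procedure stores only two independent networks and their predictions, and it never evaluates a normalizing constant. It retrains with probability $O(1/n)$, uniformly in the width, and changes $O(N/n)$ neurons on average, which we prove to be optimal. We also give an exact sampler for the posterior that costs $O(1)$ passes, and we extend the method to unbounded Gaussian output weights.

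## 1 Introduction

Machine unlearning is the task of removing the influence of chosen examples from a trained model (Cao and Yang, 2015; Ginart et al., 2019). It is *exact* when the edited model has the same law as one trained on the remaining data. Exactness leaves no error to accumulate, so any number of requests can be served.

Efficient exact methods have relied on special structure. Bourtoule et al. (2021) train separate models on disjoint shards, which changes the estimator. Ullah et al. (2021) make the learner stable in total variation, so that the old model can usually be kept, and prove accuracy guarantees for convex problems. For non-convex models trained by noisy gradient descent, Chien et al. (2024) give approximate guarantees.

Bayesian models present the same difficulty. The new posterior is the old one divided by a likelihood factor (Nguyen et al., 2020), and Bermudez et al. (2026) give a variational form of this identity for Gibbs algorithms. An identity between measures does not, however, say how to turn a sample of one into a sample of the other. Outside conjugate families, existing methods are approximate (Fu et al., 2021; Rawat et al., 2022). To our knowledge, it has remained open whether a network that learns its features jointly from all the data can be unlearned exactly at a vanishing fraction of its training cost.

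Mean-field networks are a standard model of feature learning (Mei et al., 2018; Chizat, 2022; Nitanda et al., 2022). Their Langevin dynamics converge at a rate independent of the width (Chewi et al., 2024; Wang, 2024), which yields approximate samples. Exact unlearning meets two further obstacles. The normalizing constants are unknown, and at large width a single deletion can move the posterior to total variation distance almost one.

### 1.1 Our contributions

We construct a jump process that carries the old posterior exactly to the new one. Replacements of single neurons produce the first-order effect of the deletion, and rare retrainings correct the remainder. We run two networks and expand each around the predictions of the other. A quadratic correction then makes the retraining rate positive and small, and allows it to be simulated without bias. The results hold at every finite width and sample size. Their constants depend only on the temperature, and not on the input dimension, the prior or the data.

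Several ingredients are known:

- The factorization in Lemma A.2 is that of Nitanda (2024).
- The first stage of Algorithm 1 is a stochastic form of entropic fictitious play (Chen et al., 2023), analysed as a conditional gradient method (Bach, 2015).
- Adding a flow that helps a sampler follow a moving target goes back to Vaikuntanathan and Jarzynski (2008).
- Wang et al. (2021) correct a Markov process by regenerating at a state-dependent rate.
- Bierkens et al. (2019) use unbiased estimates inside the positive part of a jump rate.
- Agarwal et al. (2017) estimate inverse Hessians by stochastic Neumann series.

### 1.2 Organization of the paper

Section 2 describes the training and unlearning algorithms. Section 3 treats Gaussian output weights, Section 4 gives the lower bound, and Section 5 discusses limitations. Complete proofs are in Appendix A.

## 2 Method

### 2.1 Notations and preliminaries

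A neuron has a parameter $\vartheta$ in a standard Borel space $\Theta$, a prior $\gamma$, and a measurable output $\phi(\vartheta,x)\in[-1,1]$. An example with both layers trained is $\phi((a,z),x)=\tanh(a)\tanh(z^\top x)$. A network $\theta=(\theta_1,\dots,\theta_N)$ computes
$$F(x)=\frac1N\sum_{j=1}^N\phi(\theta_j,x).$$

Example $i$ consists of an input $x_i$ and a convex $C^3$ loss $\ell_i$ with $|\ell_i'|,|\ell_i''|,|\ell_i'''|\le1$ on $[-1,1]$. The logistic loss and a rescaled squared loss with bounded labels qualify. For an inverse temperature $\beta>0$ and a probability vector $w$ on the examples, the Gibbs posterior is
$$\pi_w(d\theta)\propto\exp\Big(-\beta N\sum_{i=1}^n w_i\,\ell_i(F(x_i))\Big)\gamma^{\otimes N}(d\theta).\tag{1}$$
When $\gamma$ is Gaussian and $\phi$ is smooth, this is the stationary law of continuous-time noisy gradient descent with weight decay.

A request changes $w$ to $w'\ne w$, and its size is $\delta=\sum_i|w_i'-w_i|$. Deleting $k$ of $n$ equally weighted examples gives $\delta=2k/n$. We count one unit of time for a real arithmetic operation, an evaluation of $\phi$, of a loss or of its derivatives, or a sample from $\gamma$ or the uniform law.

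We work in a slightly more general setting, which is needed in Section 3. Let $\omega$ be a probability vector on a finite set. Let $\mathcal H$ be a subspace of $L^2(\omega)$, with norm $|\cdot|$, and let $\phi(\vartheta)\in\mathcal H$ have all coordinates in $[-1,1]$. Write $\mathcal K$ for the closed convex hull of $\phi(\Theta)\cup\{0\}$, and put $F=N^{-1}\sum_j\phi(\theta_j)$. Consider
$$\pi_s(d\theta)\propto\exp\big(-N\mathcal L_s(F)-\mathcal R_s(F)\big)\gamma^{\otimes N}(d\theta),\qquad s\in[0,1],\tag{2}$$
where $\mathcal L$ and $\mathcal R$ are jointly $C^3$ near $[0,1]\times\mathcal K$. We usually omit $s$, and we write $H=\nabla^2\mathcal L$ and $G=-\partial_s\mathcal L$. We assume that, for some $\Lambda\ge1$, all $u,u'\in\mathcal K$ and all $\vartheta$:

- **(A1)** $0\preceq H(u)\preceq\Lambda I$, $\ |\langle\nabla\mathcal L(u),\phi(\vartheta)\rangle|\le\Lambda$, and
$$|\langle\nabla\mathcal L(u')-\nabla\mathcal L(u)-H(u)(u'-u),\phi(\vartheta)\rangle|\le\Lambda|u'-u|^2.$$
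- **(A2)** $|\nabla G(u)|\le\Lambda\delta$ and $\|\nabla^2G(u)\|\le\Lambda\delta$.
- **(A3)** $0\le\mathcal R(u)\le\Lambda$ and $|\partial_s\mathcal R(u)|\le\Lambda\delta$. Moreover, $|\mathcal R(u+\phi(\vartheta)/N)-\mathcal R(u)|\le\Lambda/N$ whenever both arguments lie in $\mathcal K$.

The path from $\pi_w$ to $\pi_{w'}$ has this form. Discard examples with $w_i=w_i'=0$, and set
$$\omega_i=\frac13\Big(w_i+w_i'+\frac{|w_i'-w_i|}{\delta}\Big),\qquad h_i(s)=\frac{(1-s)w_i+sw_i'}{\omega_i}.\tag{3}$$
Then $0\le h_i\le3$ and $|\partial_sh_i|\le3\delta$. Take
$$\phi(\vartheta)=(\phi(\vartheta,x_i))_i,\qquad \mathcal L_s(u)=\beta\sum_i\omega_ih_i(s)\ell_i(u_i),\qquad \mathcal R=0.$$
The gradient in $L^2(\omega)$ has coordinates $\beta h_i\ell_i'(u_i)$. Taylor's formula in each coordinate gives (A1)–(A3) with $\Lambda=\max(1,3\beta)$.

Throughout, $P$ denotes a quantity at most $c\Lambda^c$ for a universal constant $c$. Its value may change from line to line.

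For a bounded function $U$ on $\Theta$, let $\gamma_U\propto e^{-U}\gamma$. Let $M(U)$ and $\Sigma(U)$ be the mean and covariance operator of $\phi$ under $\gamma_U$, and note that $\operatorname{tr}\Sigma(U)\le1$. A *draw* is one sample from some $\gamma_U$ with $\|U\|_\infty\le2\Lambda$. Rejection from the prior produces a draw with at most $e^{4\Lambda}$ proposals on average. For $u\in\mathcal K$, define
$$U_u=\langle\nabla\mathcal L(u),\phi(\cdot)\rangle,\qquad m(u)=M(U_u),\qquad b(u)=u-m(u).$$
The equation $b(u)=0$ is the self-consistency equation of the infinitely wide network.

### 2.2 Exact training

We propose all neurons independently from an approximation of their infinite-width law. The acceptance probability then stays bounded below as the width grows. Let
$$D(F,u)=\mathcal L(F)-\mathcal L(u)-\langle\nabla\mathcal L(u),F-u\rangle\ge0.$$

**Algorithm 1 (training).**

1. Set $u_0=0$ and $k_*=\lceil224\Lambda^4N\rceil$. For $0\le k<k_*$, draw $\vartheta_k\sim\gamma_{U_{u_k}}$ and set $u_{k+1}=(1-\eta_k)u_k+\eta_k\phi(\vartheta_k)$, where $\eta_k=2/(k+2)$.
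2. With $u=u_{k_*}$, draw $\theta_1,\dots,\theta_N$ independently from $\gamma_{U_u}$.
3. Return $\theta$ with probability $\exp(-ND(F,u)-\mathcal R(F))$. Otherwise restart from step 1.

**Theorem 2.1.** *Under (A1) and (A3), the output of Algorithm 1 has law exactly $\pi_s$. Each trial succeeds with probability at least $e^{-2\Lambda}$, so the expected number of draws is at most $Pe^{2\Lambda}N$.*

The proof is in Appendix A.2.

### 2.3 Exact unlearning

Call a quantity *estimable within $r$* if a randomized routine returns an unbiased estimate of it whose norm is always at most $r$, using at most $P$ draws on average. Estimates are always produced with fresh randomness.

Let $F_{-j}=F-\phi(\theta_j)/N$. Under $\pi_s$, the conditional law of $\theta_j$ given the other neurons is $\nu_j=\gamma_{V_j}$, where
$$V_j(\vartheta)=(N\mathcal L+\mathcal R)\big(F_{-j}+\phi(\vartheta)/N\big)-(N\mathcal L+\mathcal R)(F_{-j}).$$
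Conditions (A1) and (A3) give $\|V_j\|_\infty\le2\Lambda$. Write $M_j=M(V_j)$.

Fix a vector $f\in\mathcal K$, called the *anchor*, and put $\lambda=128\Lambda^6$. Define
$$a=\big(I+H(f)\Sigma(U_f)\big)^{-1}\nabla G(f),\qquad v(u)=a+\lambda\delta\big(b(u)-2b(f)\big).\tag{4}$$
The vector $a$ describes the linear response to the request. Next define
$$J(\theta)=\sum_{j=1}^N\langle v(F_{-j}),\phi(\theta_j)-M_j\rangle,\qquad g(\theta)=NG(F)-\partial_s\mathcal R(F),$$
$$\kappa(\theta)=J(\theta)-g(\theta)+NG(f)-N\langle v(f),b(f)\rangle+50\Lambda\lambda\delta.\tag{5}$$

The quantities $v$ and $\kappa$ involve integrals that we cannot evaluate. Lemma A.4 shows that $\kappa>0$, and that $v(u)$ and $\kappa$ are estimable within the known bounds
$$\rho=7\lambda\delta\qquad\text{and}\qquad\bar\kappa=100\Lambda^2\lambda\delta\,\big(1+N|F-f|^2\big),$$
respectively. It also shows how to toss a coin whose success probability is exactly $\kappa/\bar\kappa$.

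**Algorithm 2 (unlearning).** The input is a pair of networks. Let $s$ run from $0$ to $1$. Each network uses the current vector $F$ of the other network as its anchor, and makes two kinds of move.

1. *Replacement.* At rate $2\rho N$, choose $j$ uniformly. Draw $\vartheta\sim\nu_j$ and, independently, an estimate $\hat v$ of $v(F_{-j})$. Replace $\theta_j$ by $\vartheta$ with probability $\langle\hat v,\phi(\vartheta)-\phi(\theta_j)\rangle_+/(2\rho)$.
2. *Retraining.* At rate $\bar\kappa$, toss a coin with success probability $\kappa/\bar\kappa$. On success, replace this network by the output of Algorithm 1 for $\pi_s$.

Return the pair at $s=1$.

Both clock rates are constant between events, so the algorithm needs no time discretization.

**Theorem 2.2.** *Assume (A1)–(A3), and let $N\ge1$. If the input of Algorithm 2 has law $\pi_0\otimes\pi_0$, then its output has law exactly $\pi_1\otimes\pi_1$. In expectation, it performs at most $P\delta$ retrainings, changes at most $P\delta N$ neurons, and uses at most $Pe^{2\Lambda}\delta N$ draws. The last two bounds include the retrainings.*

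We outline the argument here, and give the full proof in Appendix A.3.

*Sketch of proof.* Replacements change the log-density at rate $J$. Retrainings change it at rate $-\kappa$ plus a constant. By (5), the total is $g$ plus a constant, which is $\partial_s\log\pi_s$. This holds for every anchor, so the two networks remain independent. The correction in (4) is chosen so that
$$\langle v(F),b(F)\rangle-\langle v(f),b(f)\rangle=\langle a,b(F)-b(f)\rangle+\lambda\delta|b(F)-b(f)|^2.\tag{6}$$
The first term cancels $G(F)-G(f)$ to first order. By convexity of $\mathcal L$, the second dominates the remainder. Thus $\kappa$ is positive and of order $\delta(1+N|F-f|^2)$. Finally, two independent posterior samples satisfy $\mathbb E|F-f|^2\le P/N$. ∎

For model (1), let the stored state consist of the current data, two independent posterior samples, and their predictions on those data.

**Corollary 2.3.** *Consider any sequence of single deletions and insertions that leaves the dataset nonempty and is chosen independently of the algorithm's randomness. After each request, the entire state has exactly the law obtained by training afresh on the current data, with uniform weights. A request on a dataset of size $n$ takes expected time $e^{O(1+\beta)}(N+n)$, and causes a retraining with probability at most $\operatorname{poly}(1+\beta)/n$. Initial training takes expected time $e^{O(1+\beta)}nN$.*

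Algorithm 2 can also be applied to networks trained in another way, for instance by Langevin dynamics. It is a Markov kernel that maps target to target, so the total variation error of the initial pair never increases.

## 3 Integrating out the output layer

Gaussian output weights make the neurons unbounded. For the squared loss we can integrate them out, work with the hidden layer alone, and then sample them from their Gaussian conditional law. This decomposition was used for sampling wide Bayesian networks by Hron et al. (2022) and Pezzetti et al. (2025, Section 3).

Let the network be $N^{-1}\sum_j\alpha_j\psi(\theta_j,x)$ with $|\psi|\le1$, under independent priors $\alpha_j\sim\mathcal N(0,1)$ and $\theta_j\sim\gamma$. Define the posterior as in (1), with $\ell_i(u)=(u-y_i)^2/2$ and $|y_i|\le1$.

**Theorem 3.1.** *The hidden-layer marginals along the path from $w$ to $w'$ have the form (2) and satisfy (A1)–(A3) with $\Lambda=\operatorname{poly}(1+\beta)$. Applying Algorithm 2 to the hidden layers, and then independently redrawing both output layers, therefore maps two independent posterior samples for $w$ exactly to two for $w'$. In expectation it changes at most $\operatorname{poly}(1+\beta)\,\delta N$ hidden neurons and performs at most $\operatorname{poly}(1+\beta)\,\delta$ retrainings.*

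The proof is in Appendix A.4. Each step now involves $n\times n$ linear algebra, so we do not claim the running time of Corollary 2.3 for this model.

## 4 A matching lower bound

Say that two networks *differ in $k$ neurons* if $k$ is the least number of replacements that turns one into a permutation of the other.

**Theorem 4.1.** *In model (1), suppose that $\sigma^2=\operatorname{Var}_\gamma\phi(\cdot,x)>0$ for some input $x$. There is $c=c(\beta,\sigma)>0$ with the following property. For every even $n$ there are a dataset of size $n$ and a single deletion such that, for every $N$ and every coupling of $\pi_w$ and $\pi_{w'}$, the two networks differ in at least $cN/n$ neurons on average. Moreover, $\operatorname{TV}(\pi_w,\pi_{w'})\to1$ whenever $N/n^2\to\infty$.*

The proof is in Appendix A.5. The first claim applies to every exact method, whatever auxiliary state it stores. The second shows that, at large width, a method that either keeps the network or retrains it must almost always retrain.

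## 5 Discussion

At any fixed temperature, a mean-field network can be unlearned exactly without changing the estimator or splitting the data. For $N\ge n$, the expected cost is of the same order as evaluating the network on the deleted example. Convexity is needed only in the network's output. We assume neither convexity nor smoothness in its parameters.

### 5.1 Future work

The results have four limitations.

- The running time is exponential in $\beta$, as are the general convergence bounds for mean-field Langevin dynamics. The exponential enters only through single-neuron draws and Algorithm 1.
- We store two networks. We do not know whether one suffices at the same cost.
- The guarantee concerns the law of the current state under non-adaptive requests. It does not cover requests chosen after seeing a model (Gupta et al., 2021), or an observer who compares successive models.
- Fully connected networks with several hidden layers are not of the form (2). Exact unlearning for them remains open.

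## A Proofs and derivations

### A.1 Auxiliary results

We use the following theorem of Huber (2016). Given a known $\varepsilon\in(0,1)$ and independent coins with unknown success probability $p\le(1-\varepsilon)/2$, one can simulate a coin with success probability exactly $2p$ using at most $19/\varepsilon$ tosses on average.

For bounded $U$ and $\Delta$, differentiation under the integral gives
$$\frac{d}{d\tau}M(U+\tau\Delta)=-\operatorname{Cov}(\phi,\Delta),\qquad \frac{d^2}{d\tau^2}M(U+\tau\Delta)=\mathbb E\big[(\phi-\mathbb E\phi)(\Delta-\mathbb E\Delta)^2\big],\tag{7}$$
with moments taken under $\gamma_{U+\tau\Delta}$. For positive semidefinite $H$ and $\Sigma$, the Woodbury identity reads
$$(I+H\Sigma)^{-1}=I-H^{1/2}\big(I+H^{1/2}\Sigma H^{1/2}\big)^{-1}H^{1/2}\Sigma.\tag{8}$$
Hence this inverse and its adjoint have norm at most $1+\|H\|\|\Sigma\|$.

**Lemma A.1.** *For $u,u'\in\mathcal K$,*
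$$\frac{|u'-u|}{2\Lambda}\le|b(u')-b(u)|\le2\Lambda|u'-u|.$$
*Moreover, $b$ has a zero $u^*\in\mathcal K$.*

*Proof.* Let $\bar H$ be the average of $H$ on the segment from $u$ to $u'$. Let $\bar\Sigma$ be the average of $\Sigma$ on the segment from $U_u$ to $U_{u'}$. By (7),
$$b(u')-b(u)=(I+\bar\Sigma\bar H)(u'-u).$$
We have $0\preceq\bar\Sigma\preceq I$ and $0\preceq\bar H\preceq\Lambda I$, so both bounds follow, the lower one by (8). Brouwer's theorem, applied to the continuous map $m:\mathcal K\to\mathcal K$, gives the zero. ∎

**Lemma A.2.** *For every $u\in\mathcal K$,*
$$\pi_s(d\theta)=Z(u)^{-1}e^{-ND(F,u)-\mathcal R(F)}\,\gamma_{U_u}^{\otimes N}(d\theta),\qquad Z(u)\ge\exp\Big(-\frac{3\Lambda}2-\frac\Lambda2N|b(u)|^2\Big).$$
*Moreover, $N\,\mathbb E_{\pi_s}|F-u^*|^2\le8\Lambda$.*

*Proof.* The factorization follows from $\sum_jU_u(\theta_j)=N\langle\nabla\mathcal L(u),F\rangle$. Under the product measure, $\mathbb E|F-u|^2\le|b(u)|^2+1/N$. Since $D(F,u)\le\Lambda|F-u|^2/2$, Jensen's inequality gives the bound on $Z(u)$.

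In particular, $\pi_s\le e^{3\Lambda/2}\gamma_{U_{u^*}}^{\otimes N}$. Under this product measure, each coordinate of $\sqrt N(F-u^*)$ is centred and 1-sub-Gaussian by Hoeffding's lemma. Thus $\mathbb E\exp(N(F_i-u_i^*)^2/4)\le\sqrt2$. Convexity of the exponential, applied to the average over $i\sim\omega$, yields
$$\mathbb E_{\pi_s}\exp\big(N|F-u^*|^2/4\big)\le\sqrt2\,e^{3\Lambda/2}.$$
Jensen's inequality now gives $N\mathbb E_{\pi_s}|F-u^*|^2\le6\Lambda+2\le8\Lambda$. ∎

Sums and products of a fixed number of estimable quantities are estimable, by using independent estimates. The bounds add or multiply accordingly.

**Lemma A.3.** *Let $\|U\|_\infty,\|U'\|_\infty\le2\Lambda$ and $u,f\in\mathcal K$.*

1. *$M(U)$ is estimable within $1$, and $b(u)$ within $2$.*
2. *$M(U')-M(U)$ is estimable within $2\|U'-U\|_\infty$, and $b(u)-b(f)$ within $3\Lambda|u-f|$.*
3. *$Q(u)=m(u)-m(f)+\Sigma(U_f)H(f)(u-f)$ is estimable within $10\Lambda^2|u-f|^2$.*
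4. *The vector $a$ in (4) is estimable within $3\Lambda^2\delta$.*

*Proof.* For part 1, evaluate $\phi$ at one draw. Below, numerical subscripts denote values at independent draws from a common law.

For part 2, put $\Delta=U'-U$. The vector $\frac12(\phi_0-\phi_1)(\Delta_0-\Delta_1)$ is unbiased for $\operatorname{Cov}(\phi,\Delta)$ and has norm at most $2\|\Delta\|_\infty$. Use its negative under $\gamma_{U+\tau\Delta}$, with $\tau$ uniform on $[0,1]$, and apply (7). The claim about $b$ follows from $\|U_u-U_f\|_\infty\le\Lambda|u-f|$.

For part 3, put $\Delta=U_u-U_f$ and $\tilde\Delta=\langle H(f)(u-f),\phi\rangle$. With covariances taken under $\gamma_{U_f}$,
$$Q(u)=\big[m(u)-m(f)+\operatorname{Cov}(\phi,\Delta)\big]-\operatorname{Cov}(\phi,\Delta-\tilde\Delta).$$
By (7) and Taylor's formula, the bracket is the mean of
$$(1-\tau)(\phi_0-\phi_1)(\Delta_0-\Delta_2)(\Delta_0-\Delta_3),$$
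where $\tau$ is uniform and the four draws come from $\gamma_{U_f+\tau\Delta}$. This vector has norm at most $8\Lambda^2|u-f|^2$. By (A1), the remaining covariance is estimable within $2\Lambda|u-f|^2$.

For part 4, write $H=H(f)$, $\Sigma=\Sigma(U_f)$ and $A=H^{1/2}\Sigma H^{1/2}$. The operator $\hat\Sigma=\frac12(\phi_0-\phi_1)\otimes(\phi_0-\phi_1)$ is unbiased for $\Sigma$ and satisfies $0\preceq\hat\Sigma\preceq2I$. Let $\hat A_1,\hat A_2,\dots$ be independent copies of $H^{1/2}\hat\Sigma H^{1/2}$. Let $L$ be an independent integer with
$$\Pr(L=k)=\frac{(2\Lambda)^k}{(1+2\Lambda)^{k+1}},\qquad k\ge0.$$
Then $\prod_{k=1}^L(I-\hat A_k/(2\Lambda))$ has norm at most one. Summing the geometric series shows that its mean is $(I+A)^{-1}$. Also $\mathbb EL=2\Lambda$. By (8) and (A2), $a$ is estimable within $(1+2\Lambda)\Lambda\delta\le3\Lambda^2\delta$. ∎

### A.2 Proof of Theorem 2.1

By Lemma A.2, conditionally on $u$ and on acceptance, $\theta$ has law $\pi_s$. Trials are independent, so the output has law $\pi_s$. By the same lemma and Jensen's inequality, it remains to show that $N\mathbb E|b(u_{k_*})|^2\le1$.

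The function $\Gamma(t)=\log\int e^{-\langle t,\phi\rangle}d\gamma$ is convex, with Hessian at most $I$. Hence $\mathcal I(z)=\sup_t\{-\langle t,z\rangle-\Gamma(t)\}$ is 1-strongly convex. The minimizer of $\langle\nabla\mathcal L(u),z\rangle+\mathcal I(z)$ over $z$ is $m(u)$. Therefore
$$\mathcal I(m(u))\le\mathcal I(z)+\langle\nabla\mathcal L(u),z-m(u)\rangle-\tfrac12|z-m(u)|^2.\tag{9}$$
Put $\mathcal E(z)=(\mathcal L+\mathcal I)(z)-(\mathcal L+\mathcal I)(u^*)$. Taking $u=u^*$ in (9) and using convexity of $\mathcal L$ gives $\mathcal E(z)\ge|z-u^*|^2/2$ on $\mathcal K$.

We use the following fact, which is immediate by induction. If $r_{k+1}\le(1-\eta_k)r_k+B\eta_k^2$ for all $k\ge0$, then $r_k\le2B\eta_k$ for all $k\ge1$.

Let $m_k=m(u_k)$, $z_0=0$ and $z_{k+1}=(1-\eta_k)z_k+\eta_km_k$. Given the past, $\phi(\vartheta_k)-m_k$ has mean zero and second moment at most one. The fact above gives $\mathbb E|u_k-z_k|^2\le2\eta_k$.

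Smoothness of $\mathcal L$ and convexity of $\mathcal I$ give
$$(\mathcal L+\mathcal I)(z_{k+1})\le\mathcal L(z_k)+\eta_k\langle\nabla\mathcal L(z_k),m_k-z_k\rangle+2\Lambda\eta_k^2+(1-\eta_k)\mathcal I(z_k)+\eta_k\mathcal I(m_k).$$
Terms multiplied by $1-\eta_0=0$ are omitted. Apply (9) with $u=u_k$ and $z=u^*$, and use $\langle\nabla\mathcal L(z_k),u^*-z_k\rangle\le\mathcal L(u^*)-\mathcal L(z_k)$. We obtain
$$\mathcal E(z_{k+1})\le(1-\eta_k)\mathcal E(z_k)+2\Lambda\eta_k^2+\eta_k\Big[\langle\nabla\mathcal L(z_k)-\nabla\mathcal L(u_k),m_k-u^*\rangle-\tfrac12|m_k-u^*|^2\Big].$$
The bracket is at most $\Lambda^2|u_k-z_k|^2/2$. Taking expectations and using the fact with $B=3\Lambda^2$ gives $\mathbb E\,\mathcal E(z_k)\le6\Lambda^2\eta_k$. Consequently,
$$\mathbb E|u_k-u^*|^2\le4\eta_k+24\Lambda^2\eta_k\le56\Lambda^2/k.$$
By Lemma A.1, $\mathbb E|b(u_{k_*})|^2\le224\Lambda^4/k_*\le1/N$. ∎

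### A.3 Proofs of Theorem 2.2 and Corollary 2.3

**Lemma A.4.** *For every $s$, every network and all $u,f\in\mathcal K$, the vector $v(u)$ is estimable within $\rho$, the number $\kappa$ is estimable within $\bar\kappa$, and*
$$\kappa\ge\delta\big(1+N|F-f|^2\big).$$
*A coin with success probability $\kappa/\bar\kappa$ can be tossed with at most $P$ draws on average.*

*Proof.* By Lemma A.3, $v(u)$ is estimable within $3\Lambda^2\delta+6\lambda\delta\le\rho$.

Write $J=N\langle v(F),b(F)\rangle+\sum_je_j$, where
$$e_j=\lambda\delta\,\langle b(F_{-j})-b(F),\phi(\theta_j)-M_j\rangle+\langle v(F),m(F)-M_j\rangle.$$
The part of $V_j(\vartheta)$ that comes from $\mathcal L$ equals
$$\int_0^1\big\langle\nabla\mathcal L(F_{-j}+\tau\phi(\vartheta)/N),\phi(\vartheta)\big\rangle\,d\tau.$$
The argument of $\nabla\mathcal L$ lies in $\mathcal K$, within $2/N$ of $F$. Together with (A3), this gives
$$\|V_j-U_F\|_\infty\le3\Lambda/N.\tag{10}$$
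By Lemma A.3, $e_j$ is therefore estimable within
$$\lambda\delta\cdot\frac{3\Lambda}N\cdot2+7\lambda\delta\cdot\frac{6\Lambda}N=\frac{48\Lambda\lambda\delta}N.$$
Choosing $j$ uniformly and multiplying by $N$ estimates $\sum_je_j$ within $48\Lambda\lambda\delta$.

Put $z=F-f$. Then $b(F)-b(f)=(I+\Sigma(U_f)H(f))z-Q(F)$. By the definition of $a$,
$$\langle a,b(F)-b(f)\rangle=\langle\nabla G(f),z\rangle-\langle a,Q(F)\rangle.$$
Substituting this and (6) into (5) gives
$$\begin{aligned}\kappa={}&\lambda\delta N|b(F)-b(f)|^2\\&-N\big[\langle a,Q(F)\rangle+G(F)-G(f)-\langle\nabla G(f),z\rangle\big]\\&+\textstyle\sum_je_j+\partial_s\mathcal R(F)+50\Lambda\lambda\delta.\end{aligned}$$
We bound the three lines separately.

- The first is at least $32\Lambda^4\delta N|z|^2$ by Lemma A.1. It is estimable within $9\Lambda^2\lambda\delta N|z|^2$.
- The second is estimable within $31\Lambda^4\delta N|z|^2$, by Lemma A.3 and (A2). This also bounds its absolute value.
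- The third is at least $\delta$, and is estimable within $99\Lambda\lambda\delta$.

Adding them proves both claims about $\kappa$.

Finally, let $\hat\kappa$ be a fresh estimate, and toss a coin with success probability $(1-\hat\kappa/\bar\kappa)/2\in[0,1]$. Its overall success probability is $p=(1-\kappa/\bar\kappa)/2$. We have $p\le(1-\varepsilon)/2$ with $\varepsilon=1/(100\Lambda^2\lambda)$. Huber's theorem yields a coin of probability $2p$, whose complement is the required coin. Wald's identity bounds the expected number of draws by $P$. ∎

*Proof of Theorem 2.2.* **Exactness.** Fix $s$ and the anchor $f$. Given the other neurons, neuron $j$ jumps from $\vartheta$ to $d\vartheta'$ at rate $r_j(\vartheta,\vartheta')\nu_j(d\vartheta')$, where
$$r_j(\vartheta,\vartheta')=\mathbb E\,\langle\hat v,\phi(\vartheta')-\phi(\vartheta)\rangle_+.$$
The law of $\hat v$ depends only on $s$, $f$ and $F_{-j}$. Since $x_+-(-x)_+=x$,
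$$r_j(\vartheta',\vartheta)-r_j(\vartheta,\vartheta')=\langle v(F_{-j}),\phi(\vartheta)-\phi(\vartheta')\rangle.$$

Let $\chi$ be a bounded measurable function of the network, and let $\mathcal A^{\rm rep}$ be the generator of the replacement moves. Under $\pi_s$, given the other neurons, the current and proposed values of neuron $j$ are independent with law $\nu_j$. Exchanging them and summing over $j$ gives
$$\int\mathcal A^{\rm rep}\chi\,d\pi_s=\int\chi J\,d\pi_s.$$
Taking $\chi=1$ shows that $\mathbb E_{\pi_s}J=0$.

The retraining generator is $\mathcal A^{\rm ret}\chi=\kappa\,(\mathbb E_{\pi_s}\chi-\chi)$. Hence
$$\int\mathcal A^{\rm ret}\chi\,d\pi_s=\int\chi\,(\mathbb E_{\pi_s}\kappa-\kappa)\,d\pi_s.$$
By (5), $J-\kappa-g$ does not depend on $\theta$. Adding the two identities therefore gives
$$\int(\mathcal A^{\rm rep}+\mathcal A^{\rm ret})\chi\,d\pi_s=\int\chi\,(g-\mathbb E_{\pi_s}g)\,d\pi_s=\frac d{ds}\int\chi\,d\pi_s.\tag{11}$$

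Identity (11) holds for every anchor. Apply it to each network with the other held fixed, and then integrate over the other network. This shows that $\pi_s\otimes\pi_s$ solves the forward equation of the pair process.

Since $|F-f|\le2$, the total jump rate is bounded by a finite constant $R$. Let $d(s)$ be the total variation norm of the difference between $\pi_s\otimes\pi_s$ and the law of the pair. Both solve the forward equation with the same initial value, so $d(s)\le2R\int_0^sd(\tau)\,d\tau$. Grönwall's lemma gives $d\equiv0$.

**Cost.** The expected number of replacement attempts, over both networks, is $4\rho N\le P\delta N$. At time $s$ the pair has law $\pi_s\otimes\pi_s$, so Lemma A.2 gives $N\mathbb E|F-f|^2\le32\Lambda$. The expected number of coin tosses is therefore $2\int_0^1\mathbb E\bar\kappa\,ds\le P\delta$, and this also bounds the expected number of retrainings.

Conditionally on the past, each attempt or toss uses at most $P$ draws on average. Each retraining changes at most $N$ neurons and, by Theorem 2.1, uses at most $Pe^{2\Lambda}N$ draws on average. Summing gives the stated bounds. ∎

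*Proof of Corollary 2.3.* Exactness follows by induction from Theorem 2.2, since the stored predictions are functions of the networks and the current data. A single request has $\delta\le2/n$.

In model (1), evaluating any of the potentials used costs $O(n)$, so a draw costs $e^{O(\Lambda)}n$ on average. The operator $H$ is diagonal and $\hat\Sigma$ has rank one. Hence every other vector operation, including an update of the stored predictions, costs $O(n)$. Setting up (3) and $|F-f|^2$ costs $O(n)$, and predicting at an inserted input costs $O(N)$. Theorems 2.1 and 2.2 now give the claimed times. ∎

### A.4 Proof of Theorem 3.1

Take $\omega$ and $h$ from (3), and regard $h$ as a diagonal operator on $L^2(\omega)$. Put $\psi(\vartheta)=(\psi(\vartheta,x_i))_i$ and $\phi(\vartheta)=\psi(\vartheta)\otimes\psi(\vartheta)$. Let $\mathcal H\subset L^2(\omega\otimes\omega)$ be the space of symmetric kernels, whose norm is the Hilbert–Schmidt norm. The coordinates of $\phi$ lie in $[-1,1]$, and every $K\in\mathcal K$ is positive semidefinite with trace at most one.

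Given the hidden layer, the prior law of the prediction vector is a centred Gaussian with covariance operator $K/N$, where $K=N^{-1}\sum_j\phi(\theta_j)$. Gaussian integration shows that the hidden-layer marginal has the form (2), with
$$\mathcal L_s(K)=\frac\beta2\langle y,Sy\rangle,\qquad\mathcal R_s(K)=\frac12\log\det(I+\beta Kh).$$
Here
$$T=(I+\beta Kh)^{-1},\qquad S=hT=h^{1/2}\big(I+\beta h^{1/2}Kh^{1/2}\big)^{-1}h^{1/2}.$$
We have $0\preceq S\preceq3I$, and (8) gives $\|T\|\le1+3\beta$. For a symmetric direction $E$,
$$dS[E]=-\beta SES,\qquad dT[E]=-\beta TES,\qquad\partial_sS=T^*(\partial_sh)T.$$

It follows that $d^2\mathcal L[E,E]=\beta^3\langle ESy,SESy\rangle\ge0$. Since $|y|\le1$ and $\|E\|\le|E|$, the first three derivatives of $\mathcal L$ are bounded by a polynomial in $1+\beta$. This gives (A1).

Next, $G=-\frac\beta2\langle Ty,(\partial_sh)Ty\rangle$ and $\|\partial_sh\|\le3\delta$. Differentiating twice in $K$ gives (A2).

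Finally,
$$0\le\mathcal R\le\frac{3\beta}2,\qquad |d\mathcal R[\phi(\vartheta)]|=\frac\beta2\operatorname{tr}\big(S\phi(\vartheta)\big)\le\frac{3\beta}2,$$
$$|\partial_s\mathcal R|=\frac\beta2\big|\operatorname{tr}(TK\partial_sh)\big|\le\frac{3\beta}2(1+3\beta)\delta.$$
This gives (A3). Theorem 2.2 now produces two independent hidden layers with the new marginal law. Drawing each output layer from its Gaussian conditional law completes the two posterior samples. ∎

### A.5 Proof of Theorem 4.1

Take $n$ copies of $x$, half labelled $+1$ and half labelled $-1$, with loss $(u-y)^2/4$. Delete one example labelled $-1$. All coordinates of $F$ are equal, so we treat $F$ as a scalar. Up to a constant,
$$\mathcal L_s(F)=\frac\beta4F^2-\frac{\beta s}{2(n-1)}F.$$
Therefore
$$\frac d{ds}\mathbb E_{\pi_s}F=\frac{\beta N}{2(n-1)}\operatorname{Var}_{\pi_s}(F).\tag{12}$$

Let $Y=N^{-1}\sum_j(\phi(\theta_j)-M_j)$. Conditioning on all neurons except the $j$th gives $\mathbb EY=0$ and
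$$\operatorname{Cov}(F,Y)=\frac1{N^2}\sum_j\mathbb E\operatorname{Var}_{\nu_j}(\phi)\ge\frac{e^{-4\Lambda}\sigma^2}N,$$
because $d\nu_j/d\gamma\ge e^{-4\Lambda}$.

By (10) and Lemma A.3, $|Y-b(F)|\le6\Lambda/N$. Lemmas A.1 and A.2 then give $\mathbb EY^2\le P/N$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}_{\pi_s}(F)\ge\frac{e^{-8\Lambda}\sigma^4}{PN}.$$
Integrating (12) yields $\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F\ge2c/n$ for some $c=c(\beta,\sigma)>0$.

If two networks differ in $k$ neurons, their outputs differ by at most $2k/N$. Hence $\mathbb Ek\ge cN/n$ under every coupling.

Finally, both variances are at most $8\Lambda/N$ by Lemma A.2. Chebyshev's inequality, applied at the midpoint of the two means, gives
$$\operatorname{TV}(\pi_0,\pi_1)\ge1-\frac{16\Lambda n^2}{c^2N}.\qquad∎$$
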